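# Random Walks Estimate Average Degree with Bounded Variance in Homogeneous Spatial Networks of Degree Exponent Between Two and Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random walk (RW) sampling is the usual substitute for random edge (RE) sampling, and its standard guarantees deteriorate as the conductance falls. This paper shows that a large class of scale-free networks needs no conductance assumption. The nodes have independent power-law weights with exponent $2<\beta<3$, and they link according to their weights and their distance. The underlying space must be homogeneous and connected by nearest-neighbour edges that are always present. Any connected vertex-transitive graph of bounded degree can serve as the space. We prove that the asymptotic variance of the RW estimator of average degree, in expectation over the network, is bounded independently of the size and shape of the space. Consequently, $O(1/\varepsilon^2)$ steps from one uniformly random node give relative error $\varepsilon$ with probability 0.99, without burn-in. With probability close to one, RW is within a constant factor of RE and polynomially better than random node sampling. This holds even on a ring, where the conductance can be polynomially small. The exponent three is sharp: on a ring with a threshold linking rule, the expected variance is unbounded for every $\beta\ge3$.

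*Keywords:* Graph sampling, Random walk, Harmonic mean, Scale-free percolation, Conductance, Effective resistance.

## 1. Introduction

The average degree of a large hidden network has to be estimated from a sample. Uniform random node (RN) samples do this badly in scale-free networks, because the degree variance grows with the data size. Lu and Wang [16] showed that random edge (RE) samples avoid the problem: the first-order variance of the harmonic mean estimator is bounded in terms of the average degree alone, for every topology.

Few data sources provide random edges, so in practice the harmonic mean is taken along a random walk (RW). Lu and Wang studied RW experimentally and identified two separate requirements. The degree variance must be large for RE to beat RN, and the conductance must not be small for RW to approach RE. The theory of crawlers has a similar form. Its guarantees grow with the mixing time [1, 3, 5], and this is unavoidable in the worst case [3].

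These guarantees say little about networks with an underlying geometry. Spatial scale-free models can have polynomially large mixing time [4, 14], and slow mixing is also measured in real social networks [18]. Does the size-independent variance of RE sampling survive when one walks on such a network?

This paper shows that it does, for networks with independent weights of exponent $2<\beta<3$ on a homogeneous space with nearest-neighbour edges. The precise assumptions are (A1)–(A4) in Section 2.3. The main contribution, Theorem 1, bounds the expected RW variance by a constant that is the same for all such spaces. On the ring model of Cipriani and Salvi [4], it replaces a mixing-time factor $N^{\beta-2+o(1)}$ by a constant, where $N$ is the number of nodes.

We also prove a lower bound in terms of effective resistance (Theorem 2). It shows that the conclusion fails on the ring for every $\beta\ge3$. Thus, in this class, the two requirements are not separate. Infinite degree variance makes RN sampling fail, and it is exactly the condition under which the expected RW variance is bounded in every geometry.

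Section 2 gives the estimators, the related work and the model. Section 3 derives the upper bound. Section 4 compares it with the conductance and proves that the exponent is sharp.

## 2. Background and Related Work

### 2.1. RN, RE, and RW Sampling

Let $G$ be a connected simple graph on $N\ge2$ nodes. Write $A$ for its adjacency matrix, $L$ for its Laplacian, $d$ for its degree vector, $\langle d\rangle$ for its average degree and $\tau=N\langle d\rangle$ for its volume.

RN sampling uses the arithmetic mean of the sampled degrees. RE sampling takes a random endpoint of a uniform edge, so it returns node $x$ with probability $\pi_x=d_x/\tau$. RW sampling takes consecutive nodes of a simple random walk. The last two methods use the estimator

$$\widehat{\langle d\rangle}=n\Big[\sum_{i=1}^n\frac1{d_{x_i}}\Big]^{-1}=\frac{\langle d\rangle}{1+\bar g_n},\qquad g(x)=\frac{\langle d\rangle}{d_x}-1,\qquad \bar g_n=\frac1n\sum_{i=1}^n g(x_i).$$

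We compare the methods by the variance of the limiting distribution of $\sqrt n(\widehat{\langle d\rangle}/\langle d\rangle-1)$. The three values are

$$V_{RN}=\frac{\langle d^2\rangle}{\langle d\rangle^2}-1,\qquad V_{RE}=\frac1N\sum_x\frac{(d_x-\langle d\rangle)^2}{\langle d\rangle d_x},\qquad V_{RW}=\lim_{n\to\infty} n\operatorname{Var}_\pi(\bar g_n).$$

The bound of [16] reads $V_{RE}\le\langle d\rangle-1$.

The RW variance has an electrical form. For a vector $q$ with sum zero, let

$$\mathcal E(q)=q^TL^+q=\max_{\psi\text{ nonconstant}}\frac{(q\cdot\psi)^2}{\psi^TL\psi},$$

where $L^+$ is the pseudoinverse. By Thomson's principle [17], $\mathcal E(q)$ is the least sum of squared edge currents among flows that inject $q_x$ at each node $x$. We call $q$ a *charge*. With $\mathcal E_*=\mathcal E(d-\langle d\rangle\mathbf 1)$, we have

$$V_{RW}=\frac{2\mathcal E_*}{\tau}-V_{RE},\qquad n\operatorname{Var}_\pi(\bar g_n)\le\frac{2\mathcal E_*}{\tau}\quad\text{for all }n.\tag{1}$$

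This is the finite-graph form of the Kipnis–Varadhan formula [13]. To check it, expand $g$ in orthonormal eigenfunctions of the walk, with coefficients $a_i$ and eigenvalues $\lambda_i<1$. Then

$$n\operatorname{Var}_\pi(\bar g_n)=\sum_i a_i^2\Big[1+2\sum_{j=1}^{n-1}(1-j/n)\lambda_i^j\Big].$$

The bracket tends to $2/(1-\lambda_i)-1$ and never exceeds $2/(1-\lambda_i)$. Since $d_xg(x)=\langle d\rangle-d_x$, we also have $\sum_i a_i^2/(1-\lambda_i)=\mathcal E_*/\tau$.

### 2.2. Pertinent Work

Dasgupta, Kumar and Sarlós [5], Ben-Hamou, Oliveira and Peres [1], and Chierichetti and Haddadan [3] analyse walk-based estimators through the mixing time. The last paper proves a worst-case lower bound of $\Omega(t_{mix}\langle d\rangle)$ queries for the average degree. Musco, Su and Lynch [19] showed that local mixing suffices for a different task, estimating the density of independently moving agents.

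Our model is a version of scale-free percolation [8]. For exponents below three, Heydenreich, Hulshof and Jorritsma [11] and Gracar et al. [10] proved transience of such networks using hierarchies of hubs. The closest work is by Kiwi, Schepers and Sylvester [15], who proved that hyperbolic random graphs have bounded average effective resistance. Lemma 2 below follows the idea of these papers. Bringmann, Keusch and Lengler [2] obtained bounds on graph distances that are independent of the geometry.

Bounded resistance would be enough if the walk were averaging independent labels of finite variance that are unrelated to the edges. That is the setting of random walk in random scenery [12]. De Buyer and Mourrat [6] treat functions of the environment itself, for independent conductances on $\mathbb Z^k$. In our problem the labels have infinite variance, and they are generated by the same edges along which the walk moves.

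We use two further known devices: decoupling by a random partition [7], and assigning each edge to one of its endpoints [9].

### 2.3. Spatial Scale-Free Networks

Fix $K\ge2$, $\alpha>1$ and $\beta>2$. Each pair of distinct nodes has a symmetric *separation* $r(x,y)\in[1,N]$, which measures distance in units of volume. No triangle inequality is required. Let $B(x,t)=\{y\ne x:r(x,y)\le t\}$. We assume the following.

- **(A1) Homogeneity.** The size $b(t)=|B(x,t)|$ does not depend on $x$, and $t/K\le b(t)\le Kt$ for $1\le t\le N$.
- **(A2) Local edges.** Pairs with $r=1$ are always edges, called *local edges*. Any $x\ne y$ are joined by a path of at most $Kr(x,y)$ local edges.
- **(A3) Weights.** The weights $w_x\ge1$ are independent copies of a variable $w$ with $t^{1-\beta}/K\le\mathbb P(w\ge t)\le Kt^{1-\beta}$ for $t\ge1$.
- **(A4) Links.** Each pair has an independent uniform variable $U_{xy}\in[0,1]$. A nonlocal pair is an edge when $U_{xy}\le p(w_xw_y/r(x,y))$. Here $p$ is measurable with values in $[0,1]$, $p(z)\le Kz^\alpha$ for all $z$, and $p(z)\ge1/K$ for $z\ge1$.

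Tori of fixed dimension $k$ qualify, with $r=\|x-y\|_\infty^k$. The ring with Pareto weights and $p(z)=1-e^{-z^\alpha}$ is the model of [4], whose weights are our $w_x^\alpha$.

More generally, take any connected vertex-transitive graph of degree $\Delta$. Let $n_j$ count the other nodes within distance $j$ of a node, and put $r(x,y)=n_{\operatorname{dist}(x,y)}/\Delta$. Up to the diameter we have $j\le n_j$ and $n_{j+1}\le\Delta n_j$. Hence (A1) and (A2) hold with $K=\max(\Delta,2)$.

Throughout, $C$ and $c$ are positive constants that depend only on $K,\alpha,\beta$. Let $p_{xy}(u,v)$ be the edge probability given the weights $u,v$. By (A1), the sum $\kappa(u,v)=\sum_{y\ne x}p_{xy}(u,v)$ does not depend on $x$. Nodes with $r\le uv$ contribute at most $Kuv$ to it. The shell $2^iuv<r\le2^{i+1}uv$ contributes at most $C2^{i(1-\alpha)}uv$. Therefore

$$\kappa(u,v)\le C\min(uv,N),\qquad \mu:=\mathbb E d_x\le C.\tag{2}$$

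**Table 1: Notation for Section 3**

| Notation | Meaning |
|---|---|
| level | one of $1,2,4,\dots$ |
| $s_*$ | least level with $s_*^2\ge N$ |
| $N_*$ | least level with $N_*\ge N$ |
| $D_s$ | $\min(s,s_*)^{3-\beta}$ |
| $I_W$ | $[W,2W)$ for a level $W<N_*$, and $[N_*,\infty)$ for $W=N_*$ |
| $\delta_x$ | unit charge at $x$ |
| $f(\mathbf w)$ | the vector $(f(w_x))_x$ |

## 3. Variance Reduction Using RW Sampling

In this section $2<\beta<3$. After treating RN and RE, we prove $\mathbb E\mathcal E_*\le CN$ in three steps. First we show that a charge on heavy nodes can be drained cheaply. Then we use a random half of the nodes to drain the fluctuations created by the other half. Finally we split the degree vector into charges of these kinds.

### 3.1. Variances of RN and RE Sampling

For every $\delta>0$ and all sufficiently large $N$, with probability at least $1-\delta$,

$$V_{RN}\ge c_\delta N^{(3-\beta)/(\beta-1)}\qquad\text{and}\qquad V_{RE}\ge c_\delta.\tag{3}$$

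To see this, call a pair *open* if $U_{xy}\le1/K$. A node of weight at least $t$ is adjacent to all its open partners in $B(x,t)$. By Markov's inequality, $\langle d\rangle\le a:=3\mu/\delta$ except with probability $\delta/3$.

Except with probability $\delta/3$, some weight is at least a small multiple of $N^{1/(\beta-1)}$. The degree of that node is at least of the same order with probability $1-o(1)$. This gives the first bound.

For the second, let $t=2aK$ and consider the event that $w_x\ge t$ and all pairs from $x$ to $B(x,t)$ are open. It has probability bounded below, and the events for $x$ and $y$ are independent when $r(x,y)>t$. By Chebyshev's inequality it holds for a positive fraction of the nodes with probability $1-o(1)$. Each such node has $d_x\ge2\langle d\rangle$ and adds at least $1/(2N)$ to $V_{RE}$.

### 3.2. Draining Charge through the Hubs

The *skeleton* is the subgraph of $G$ formed by the local edges and the open pairs with $r(x,y)\le w_xw_y$. The *core* is $H=\{x:w_x\ge s_*\}$.

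Give skeleton edges unit electrical conductance. Join every node to an external ground with conductance $N^{-2}$, and every core node with an additional conductance $|H|$. For any vector $q$, let $[\![q]\!]^2$ be the least energy of a flow that injects $q$ and drains at the ground. For a random vector, let

$$\|q\|=\big(\mathbb E[\![q]\!]^2\big)^{1/2}.$$

Both are norms. The square $[\![q]\!]^2$ is the quadratic form of the inverse of the grounded Laplacian. That inverse has nonnegative entries, so $0\le q\le q'$ implies $[\![q]\!]\le[\![q']\!]$. We write $|q|$ for the Euclidean norm.

**Lemma 1.** *Except with probability $C\exp(-cN^{(3-\beta)/2})$, every $q$ with sum zero satisfies $\mathcal E(q)\le C[\![q]\!]^2$.*

*Proof.* The size $|H|$ is binomial with mean at least $cN^{(3-\beta)/2}$, and every open pair in $H$ is a skeleton edge. By Chernoff bounds, outside an event of the stated probability, $H$ is nonempty and any two of its nodes have at least $|H|/(4K^2)$ common neighbours in $H$.

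Shift $\psi$ to have mean zero on $H$. Average the inequality $(\psi_x-\psi_y)^2\le2(\psi_x-\psi_z)^2+2(\psi_z-\psi_y)^2$ over the common neighbours $z$, and sum over pairs. This gives

$$|H|\sum_{x\in H}\psi_x^2=\sum_{\{x,y\}\subset H}(\psi_x-\psi_y)^2\le C\psi^TL\psi.$$

Connectivity gives $\psi_x^2\le N\psi^TL\psi$ for every $x$. So the quadratic form of the grounded Laplacian at $\psi$ is at most $C\psi^TL\psi$. By Cauchy–Schwarz, $(q\cdot\psi)^2\le C[\![q]\!]^2\psi^TL\psi$. ∎

Let $S$ contain each node independently with probability $1/2$. The *thinned weights* are $\tilde w_x=w_x$ on $S$ and $\tilde w_x=1$ elsewhere. Let $[\![\cdot]\!]_S$ be the norm built from these weights. It has two useful properties.

- Thinning only lowers conductances, so $[\![q]\!]\le[\![q]\!]_S$.
- The norm $[\![\cdot]\!]_S$ depends only on $S$, the weights in $S$, and the variables $U_{xy}$ of pairs that meet $S$.

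**Lemma 2.** *For each level $s$ there are random variables $Z_x\ge0$ such that every vector $a$ supported on $\{x:\tilde w_x\ge s\}$ satisfies*

$$[\![a]\!]_S^2\le \frac{C|a|^2}{D_s}+C\Big(\sum_x|a_x|Z_x\Big)^2.$$

*Moreover, conditionally on the weights of any three fixed nodes, $Z_x^2$ has mean at most $C/D_s^2$.*

*Proof.* We may assume $s\le s_*$. For a level $t<s_*$, let $\Gamma_t(z)$ be the set of open partners of $z$ in $B(z,t^2)$ with thinned weight at least $2t$. Call $z$ *$t$-good* if $|\Gamma_t(z)|\ge c_0D_t$. Call every node *$s_*$-good* if $|H\cap S|\ge c_0D_{s_*}$.

Each count is binomial with mean at least $ct^2t^{1-\beta}=cD_t$. So for small $c_0$, a node fails to be $t$-good with probability at most $Ce^{-cD_t}$. Discarding three candidates only changes the constants, so the same bound holds conditionally.

Fix $x$ and define deterministic sets by

$$X_s=\{x\},\qquad X_{2t}=X_t\cup\bigcup_{z\in X_t}B(z,t^2).$$

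By (A1), $|X_t|\le\exp(C\ln^2(2t))$. Let $\ell_x$ be the largest level $t\in[s,s_*]$ at which some node of $X_t$ is not $t$-good, and let $\ell_x=0$ if there is none. By a union bound, the conditional probability that $\ell_x=t$ is at most $Ce^{-cD_t}$. Hence $Z_x=1/D_s+\ell_x^2$ has the required second moment.

We now build the flows. In a *move at level $t<s_*$*, each node $z$ holding charge divides it equally among $\Gamma_t(z)$. If the holders have thinned weight at least $t$, this uses only edges of the thinned skeleton. In a move at level $s_*$, the holders pass their charge to the ground. When all holders are good, a move from a charge vector $h$ has energy at most $C|h|^2/D_t$, because an edge is used only by its two endpoints.

A *climb* starts with a unit charge and makes moves at successive levels. Suppose all its holders are good. At each level $t$ after the first, $h$ is a probability vector with entries at most $C/D_t$. The move at that level therefore has energy at most $C/D_t^2$. The square roots of these bounds form a geometric series. So in a climb from level $s$, all moves after the first have combined energy at most $C/D_s^2$.

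Route the charge $a_x$ in one of three ways.

- If $\ell_x=0$, climb from $x$ at level $s$. The first moves of all such $x$ together have energy at most $C|a|^2/D_s$.
- If $\ell_x=t>0$ and $2t<s_*$, choose $z\in\Gamma_{2t}(x)\subset X_{4t}$. Go to $z$ along at most $4Kt^2$ local edges, then climb from level $4t$. For a unit charge the energy is at most $Ct^2$.
- If $\ell_x=t$ and $2t\ge s_*$, go directly to the ground. For a unit charge the energy is at most $N^2\le16t^4$.

The triangle inequality completes the proof. ∎

### 3.3. Cancellation of Fluctuations

Centred charges should cancel, but they are correlated with the network that carries them. Thinning removes this correlation. Below, $\mathbb E_S$ averages over $S$ alone.

**Lemma 3.** *(a) Let $q=\sum_{x\ne y}Y_{xy}\delta_x$, where $Y_{xy}$ is a bounded function of $(w_x,w_y,U_{xy})$ with mean zero given the weights. Then $\|q\|^2\le C\sum_{x\ne y}\mathbb EY_{xy}^2$.*

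*(b) Let $q=\sum_{x\ne y}F_{xy}(w_x,w_y)\delta_x$ with $F_{xy}$ bounded. Suppose that $\mathbb EF_{xy}(u,w)=0$ for every $u$, and that $F_{xy}(u,\cdot)=0$ for $u$ below the level $s$. Put $a_y=\sum_{x\in S\setminus\{y\}}F_{xy}(w_x,w_y)\delta_x$. Then*

$$\|q\|^2\le16\sum_y\mathbb E\big[1_{y\notin S}[\![a_y]\!]_S^2\big],\tag{4}$$

$$\|q\|^2\le\frac C{D_s}\sum_{x\ne y}\mathbb EF_{xy}^2+\frac C{D_s^2}\sum_y\mathbb E\Big(\sum_{x\ne y}\mathbb E\big[|F_{xy}|\,\big|\,w_y\big]\Big)^2.\tag{5}$$

*Proof.* (a) We have $q=4\mathbb E_Sq^S$, where $q^S$ keeps the terms with $x,y\notin S$. By convexity, $\|q\|^2\le16\,\mathbb E[\![q^S]\!]_S^2$. Condition on $S$, all weights, and the variables of pairs that meet $S$. The norm is now fixed, and distinct unordered pairs contribute independent centred vectors. Hence

$$\|q\|^2\le32\sum_{x\ne y}\mathbb E\big[1_{x,y\notin S}Y_{xy}^2[\![\delta_x]\!]_S^2\big].$$

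Given $x,y\notin S$, the variable $Y_{xy}$ is independent of the norm. Lemma 2 with $s=1$ gives $\mathbb E[\![\delta_x]\!]_S^2\le C$.

(b) Here $q=4\mathbb E_S\sum_{y\notin S}a_y$. Condition on $S$, the weights in $S$, and all $U_{xy}$. The norm is fixed, and the vectors $a_y$ with $y\notin S$ are independent and centred. This proves (4).

Apply Lemma 2 to $a_y$. Conditioning on $w_x,w_{x'},w_y$ and using Cauchy–Schwarz gives

$$\mathbb E\big[|F_{xy}F_{x'y}|Z_xZ_{x'}\big]\le CD_s^{-2}\,\mathbb E|F_{xy}F_{x'y}|.$$

The terms with $x=x'$ are absorbed by the first sum in (5), since $D_s\ge1$. The other terms factor given $w_y$. ∎

Lemma 3 does not yet control the charge of the hubs. That charge is positive on a few heavy nodes, while the mean that compensates it is spread over all nodes. We bring both to an intermediate level and cancel them there. Let

$$\chi_s(v)=1_{v\ge s}/\mathbb P(w\ge s),$$

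so that $\mathbb E\chi_s(w)=1$ and $\chi_1(\mathbf w)=\mathbf 1$.

**Lemma 4.** *Let $W,s$ be levels with $s\le\min(W,s_*)$ and $Ws\le2N$. Let $\varphi$ take values in $[0,1]$ and vanish below $W$, and put $\bar\varphi=\mathbb E\varphi(w)$.*

*(i) We have*

$$W^2\|\varphi(\mathbf w)-\bar\varphi\chi_s(\mathbf w)\|^2\le CN\big[(s/W)^{\beta-2}+(W/s^2)^{3-\beta}\big].$$

*(ii) For every level $s\le s_*$, we have $\|\chi_s(\mathbf w)-\mathbf 1\|^2\le CNs^{2\beta-4}$ and $\|\chi_s(\mathbf w)\|^2\le CN^{\beta-1}$.*

*(iii) If $Ws\ge N$, then (i) holds with $W/N$ in place of $W/s^2$.*

*Proof.* (i) Put $t=\min(Ws,N)$ and $b=b(t)\ge cWs$. Abbreviate $\varphi_x=\varphi(w_x)$ and $\chi_x=\chi_s(w_x)$. With all sums over $y\in B(x,t)$, define

$$T_x=\frac1b\sum_y(\varphi_x\chi_y-\varphi_y\chi_x),\qquad Q_x=\frac{\varphi_x}b\sum_y(\chi_y-1),\qquad Q'_x=\frac{\chi_x}b\sum_y(\varphi_y-\bar\varphi).$$

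Every ball has exactly $b$ nodes, so $\varphi(\mathbf w)-\bar\varphi\chi_s(\mathbf w)=T-Q+Q'$. By (A3), $\bar\varphi\le CW^{1-\beta}$ and $\mathbb E\chi_x^2\le Cs^{\beta-1}$. Therefore

$$\Theta:=\frac1{b^2}\sum_x\sum_{y\in B(x,t)}\mathbb E[\varphi_x^2\chi_y^2]\le CNW^{-2}(s/W)^{\beta-2}.$$

If a summand of $T_x$ is nonzero, then $w_xw_y\ge Ws\ge r(x,y)$. Multiplying each summand by $K\cdot1_{xy\text{ open}}$ thus gives a flow on the skeleton, of expected energy at most $C\Theta$. The difference between its charge and $T$ is covered by Lemma 3(a). Hence $\|T\|^2\le C\Theta$.

Inequality (5) at level $s$ applies to both $Q$ and $Q'$. It gives

$$\|Q\|^2\le C\Theta+\frac{CN\bar\varphi^2s^{\beta-1}}{D_s^2},\qquad \|Q'\|^2\le C\Theta+\frac{CN\bar\varphi}{D_s^2}.$$

Since $3\beta-7\le2\beta-4$, the first fraction is at most $CNW^{-2}(s/W)^{2\beta-4}$. The second is at most $CNW^{-2}(W/s^2)^{3-\beta}$. As $s\le W$, this proves (i).

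(ii) For $s<s_*$, apply (i) with $W=2s$ and $\varphi(v)=1_{v\ge2s}$, and divide by $W^2\bar\varphi^2$. The result is

$$\|\chi_{2s}(\mathbf w)-\chi_s(\mathbf w)\|\le C\sqrt N\,s^{\beta-2}.$$

Summing over levels gives the first claim, because $\beta>2$. Sending $\chi_{s_*}(\mathbf w)$ directly to the ground costs at most $\mathbb P(w\ge s_*)^{-2}\le CN^{\beta-1}$. Also $Ns_*^{2\beta-4}\le CN^{\beta-1}$. The second claim follows by the triangle inequality.

(iii) The proof of (ii) used only (A1)–(A3) and the independent open pairs. The thinned weights satisfy (A3) with its lower bound halved, so (ii) also holds for them. The thinned version of $\chi_s(\mathbf w)$ dominates $\chi_s(\mathbf w)1_S$ entrywise. Consequently,

$$\mathbb E[\![\mathbf 1]\!]_S^2\le CN^{\beta-1},\qquad \mathbb E[\![\chi_s(\mathbf w)1_S]\!]_S^2\le CN^{\beta-1}.\tag{6}$$

When $Ws\ge N$, the ball $B(x,t)$ contains all other nodes. Apply (4) to $Q'$. For $y\notin S$,

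$$a_y=\frac{\varphi_y-\bar\varphi}{N-1}\,\chi_s(\mathbf w)1_S,$$

and the scalar factor is independent of the vector and of the norm. By (6),

$$\|Q'\|^2\le C\bar\varphi N^{\beta-2}\le CNW^{-2}(W/N)^{3-\beta}.$$

The bounds on $T$ and $Q$ are unchanged. ∎

**Lemma 5.** *If $0\le h(v)\le\min(v,N)$, then $\|h(\mathbf w)-\mathbb Eh(w)\mathbf 1\|^2\le CN$.*

*Proof.* Write $h=\sum_{W\le N_*}2W\varphi_W$, where $\varphi_W$ is supported on $I_W$ and has values in $[0,1]$. For each $W$, let $s$ be the largest level not exceeding $\min(W^{2/3},N_*/W)$. Then $s^2\le Ws\le N_*\le\min(s_*^2,2N)$, so Lemma 4 applies.

We have $s/W\le W^{-1/3}$. Moreover, either $Ws=N_*$, and we use part (iii), or $W/s^2\le4W^{-1/3}$, and we use part (i). Part (ii) gives

$$W^2\bar\varphi_W^2\|\chi_s(\mathbf w)-\mathbf 1\|^2\le CN(s/W)^{2\beta-4}.$$

With $\eta=\min(\beta-2,3-\beta)/3$, these bounds combine to

$$W\|\varphi_W(\mathbf w)-\bar\varphi_W\mathbf 1\|\le C\sqrt N\big[W^{-\eta/2}+(W/N)^{(3-\beta)/2}\big].$$

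Both terms in the bracket have bounded sums over the levels $W\le N_*$. ∎

### 3.4. Variance of RW Sampling

We now decompose the degree vector. We will need one consequence of (A3): for all $W,z>0$,

$$\mathbb E\min(Ww,z)^2\le\int_0^z2tK(t/W)^{1-\beta}\,dt\le CW^{\beta-1}z^{3-\beta}.\tag{7}$$

**Assigning edges to heavier endpoints.** Let $\omega(u,v)$ be $2$, $1$ or $0$ according as $u>v$, $u=v$ or $u<v$. Put $d'_x=\sum_yA_{xy}\omega(w_x,w_y)$. The charge $d-d'$ is carried by a flow of at most one unit on each edge of $G$, so

$$\mathbb E\,\mathcal E(d-d')\le N\mu/2.\tag{8}$$

Let $f_{xy}=p_{xy}\omega$ and $\bar f_{xy}(u)=\mathbb Ef_{xy}(u,w)$. The function $h(u)=\sum_y\bar f_{xy}(u)$ does not depend on $x$. It satisfies $h(u)\le C\min(u,N)$ by (2), and $\mathbb Eh(w)=\mu$ by symmetry. We have $d'=q^{(1)}+q^{(2)}+h(\mathbf w)$, where

$$q^{(1)}_x=\sum_y\big(A_{xy}-p_{xy}(w_x,w_y)\big)\omega(w_x,w_y),\qquad q^{(2)}_x=\sum_y\big(f_{xy}(w_x,w_y)-\bar f_{xy}(w_x)\big).$$

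Lemma 3(a) gives $\|q^{(1)}\|^2\le CN$. Lemma 5 gives $\|h(\mathbf w)-\mu\mathbf 1\|^2\le CN$.

**The term $q^{(2)}$.** Split it by the class of $w_x$, using $F_{xy}=1_{w_x\in I_W}(f_{xy}-\bar f_{xy})$. Since $0\le f_{xy}\le2$,

$$\sum_{x\ne y}\mathbb EF_{xy}^2\le2N\,\mathbb E[h(w)1_{w\in I_W}]\le CNW^{2-\beta}.$$

Let $z=\min(W^2,N)$. For $u\in I_W$ and $v\ge1$, both $\kappa(u,v)\omega(u,v)$ and $h(u)$ are at most $C\min(Wv,z)$. Here we use (2) and the fact that $\omega$ vanishes for $v>u$. Hence

$$\sum_{x\ne y}\mathbb E\big[|F_{xy}|\,\big|\,w_y\big]\le CW^{1-\beta}\min(Ww_y,z).$$

By (7), the mean square of the right side is at most $CW^{1-\beta}z^{3-\beta}\le CW^{1-\beta}D_W^2$. So by (5) at level $W$, this part of $q^{(2)}$ has norm at most $C\sqrt N\,W^{1-\beta/2}$. Summing over levels gives $\|q^{(2)}\|^2\le CN$. Thus

$$\|d'-\mu\mathbf 1\|^2\le CN.\tag{9}$$

**Replacing $\mu$ by $\langle d\rangle$.** Let

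$$Y_S=\frac2N\sum_{\{x,y\}\cap S=\emptyset}(A_{xy}-\mathbb EA_{xy}),$$

so that $\langle d\rangle-\mu=4\mathbb E_SY_S$. Disjoint pairs are independent. The covariance of two intersecting pairs is at most the probability that both are edges. By (2) and (7),

$$\mathbb E[Y_S^2\mid S]\le\frac4{N^2}\sum_x\mathbb Ed_x^2\le\frac CN\big(1+\mathbb E\min(w,N)^2\big)\le CN^{2-\beta}.$$

Given $S$, the variable $Y_S$ is independent of $[\![\mathbf 1]\!]_S$. Convexity and (6) give

$$\|(\langle d\rangle-\mu)\mathbf 1\|^2\le16\,\mathbb E\big[Y_S^2[\![\mathbf 1]\!]_S^2\big]\le CN^{2-\beta}N^{\beta-1}=CN.\tag{10}$$

**Removing the ground.** The vector $d'-\langle d\rangle\mathbf 1$ has sum zero. When the conclusion of Lemma 1 holds,

$$\mathcal E_*\le2\mathcal E(d-d')+C[\![d'-\langle d\rangle\mathbf 1]\!]^2.$$

The right side has mean at most $CN$ by (8)–(10). On the exceptional event, routing along a spanning tree gives $\mathcal E_*\le N\tau^2\le N^5$, which adds at most $C$ to the mean. Together with (1) and $\tau\ge N$, this proves the main result.

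**Theorem 1.** *Assume (A1)–(A4) with $2<\beta<3$. There is a constant $C=C(K,\alpha,\beta)$ such that*

$$\mathbb E\,\mathcal E_*\le CN\qquad\text{and}\qquad \mathbb E\,V_{RW}\le C.$$

Two features of this result deserve comment. First, the constant involves neither the conductance nor the size. Second, the walk need not mix. Homogeneity makes every region representative, and the hubs let the walk average over enough nodes to reach the rate of independent sampling. The bound therefore also applies to short walks.

**Corollary 1.** *Under the assumptions of Theorem 1, start the walk at a uniform node and use its first $n$ positions. For $0<\varepsilon\le1$,*

$$\mathbb P\big(|\widehat{\langle d\rangle}-\langle d\rangle|>\varepsilon\langle d\rangle\big)\le\frac C{n\varepsilon^2},$$

*where the probability is over the network and the walk. If the symmetries of $r$ act transitively on the nodes, the same bound holds from any fixed starting node.*

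*Proof.* An error above $\varepsilon\langle d\rangle$ requires $|\bar g_n|>\varepsilon/2$. From a stationary start, this has probability at most $8\mathcal E_*/(\tau n\varepsilon^2)$ by (1). The uniform distribution is at most $\langle d\rangle\pi$, so from a uniform start the bound is $8\mathcal E_*/(Nn\varepsilon^2)$. Now take expectations. Under transitivity, all starting nodes have the same failure probability. ∎

Theorem 1, Markov's inequality and (3) also give the comparison of the three methods.

**Corollary 2.** *Under the assumptions of Theorem 1, for each $\delta>0$ and all sufficiently large $N$, with probability at least $1-\delta$,*

$$V_{RW}\le C_\delta V_{RE}\qquad\text{and}\qquad V_{RW}\le C_\delta N^{-(3-\beta)/(\beta-1)}V_{RN}.$$

## 4. Conductance and the Degree Exponent

In the examples of this section we use the *threshold model*: $\mathbb P(w\ge t)=t^{1-\beta}$ and $p(z)=1_{z\ge1}$. A pair at separation $r$ is then an edge with probability

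$$\bar p(r)=\mathbb P(w_xw_y\ge r)=r^{1-\beta}\big(1+(\beta-1)\ln r\big).$$

### 4.1. Small Conductance

Take the ring with $2<\beta<3$ and cut it into two arcs of nearly equal length. Each arc has volume at least $N-1$, and at most $2r$ pairs at distance $r$ cross the cut. So the graph conductance $\Phi$ satisfies

$$\mathbb E\Phi\le\frac CN\sum_{r\le N}r\bar p(r)\le CN^{2-\beta}\ln N.$$

Similarly, for the ring model of [4] with $\alpha>\beta-1$, the mixing time is $N^{\beta-2+o(1)}$ in probability [4, Theorem 2.3]. Corollaries 1 and 2 apply to both networks.

### 4.2. RW Variance and Resistance

For a Laplacian $L'$, the quantity $R(L')=\operatorname{tr}(L'^+)/N$ is half the average effective resistance between two uniform nodes. Let $\bar L=\mathbb EL$, and let $L_0$ be the Laplacian of the local edges.

**Theorem 2.** *Assume (A1)–(A4). For every $\beta>2$, we have $\mathbb EV_{RW}\ge cR(\bar L)-C$. For $\beta>3$, we also have $\mathbb EV_{RW}\le CR(L_0)$.*

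*Proof.* Put $t_0=2K^2\mu$. For the lower bound we may assume $N\ge t_0$. Define

$$\zeta_x=1_{w_x\ge t_0}-\mathbb P(w\ge t_0),\qquad k_{xy}=\mathbb E[A_{xy}\zeta_x].$$

The number $k_{xy}$ depends only on $r(x,y)$ and is at most $\mathbb EA_{xy}$. Given $w_x\ge t_0$, the mean degree is at least $b(t_0)/K\ge2\mu$. Hence $k:=\sum_yk_{xy}\ge\mu\,\mathbb P(w\ge t_0)\ge c$.

Let $M=\bar L^+$ and $\psi=M\zeta$. Then $\psi$ has sum zero, and

$$\mathbb E[d\cdot\psi]=\sum_{\{x,y\}}k_{xy}(\delta_x+\delta_y)^TM(\delta_x+\delta_y)\ge2k\operatorname{tr}M-\operatorname{tr}(\bar LM)\ge2k\operatorname{tr}M-N.$$

The first inequality uses the parallelogram identity and $k_{xy}\le\mathbb EA_{xy}$.

The $\zeta_x$ are independent, centred and bounded by one. So given the weights of any four nodes, $(\psi_x-\psi_y)^2$ has mean at most $5|M(\delta_x-\delta_y)|^2$. Also $\mathbb E[\langle d\rangle A_{xy}]\le(4+\mu)\mathbb EA_{xy}$, since at most $2N$ pairs meet $\{x,y\}$ and the others are independent of it. Expanding both $\langle d\rangle$ and $L$ over pairs gives

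$$\mathbb E\big[\langle d\rangle\,\psi^TL\psi\big]\le C\operatorname{tr}(M\bar LM)=C\operatorname{tr}M.$$

If $k\operatorname{tr}M<N$, the lower bound is trivial. Otherwise, $d\cdot\psi\le(\mathcal E_*\psi^TL\psi)^{1/2}$ and Cauchy–Schwarz give

$$(k\operatorname{tr}M)^2\le C\,\mathbb E[\mathcal E_*/\langle d\rangle]\operatorname{tr}M.$$

The lower bound follows from (1) and $\mathbb EV_{RE}\le\mu$.

For the upper bound, $L\succeq L_0$ gives $\mathbb E\mathcal E_*\le\operatorname{tr}(L_0^+\operatorname{Cov}d)$. Only intersecting pairs are correlated. So by (2), every absolute row sum of $\operatorname{Cov}d$ is at most $C\mathbb Ew^2$, which is bounded for $\beta>3$. Hence $\mathbb E\mathcal E_*\le C\operatorname{tr}L_0^+$. ∎

### 4.3. Rings and Tori

**Corollary 3.** *In the threshold model on a torus of fixed dimension, $\mathbb EV_{RW}$ satisfies the bounds of Table 2 as $N\to\infty$. In particular, for $\beta>2$ it is bounded on the ring if and only if $\beta<3$.*

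**Table 2: Expected RW variance in the threshold model**

| Space | $2<\beta<3$ | $\beta=3$ | $\beta>3$ |
|---|---|---|---|
| Ring | $O(1)$ | $\Omega(\ln\ln N)$ | between $N^{\min(\beta-3,1)-o(1)}$ and $O(N)$ |
| Dimension 2 | $O(1)$ | not determined here | $\Theta(\ln N)$ |
| Dimension $\ge3$ | $O(1)$ | not determined here | $O(1)$ |

*Proof.* The case $\beta<3$ is Theorem 1. On the ring, the eigenvalue of $\bar L$ at frequency $\theta=2\pi j/N$ satisfies

$$\lambda(\theta)\le\sum_{r\ge1}\bar p(r)\min(\theta^2r^2,4).$$

For $\beta=3$ and $\theta\le1/2$, this is at most $C\theta\ln(1/\theta)$. Therefore

$$R(\bar L)\ge c\sum_{1\le j\le N/(4\pi)}\frac1{j\ln(N/j)}\ge c\ln\ln N.$$

For $\beta>3$, we have $\lambda(\theta)=O(\theta^a)$ for each $1<a<\min(\beta-2,2)$. The term $j=1$ alone gives $R(\bar L)=\Omega(N^{a-1})$.

In dimension two with $\beta>3$, the sum $\sum_{y\ne0}\bar p(\|y\|_\infty^2)|y|^2$ converges. So $\lambda(\theta)\le C|\theta|^2$, and $R(\bar L)\ge c\ln N$.

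Finally, in dimension $k$ the eigenvalues of $L_0$ are at least $c|\theta|^2$ for $\theta\in[-\pi,\pi]^k$. Thus $R(L_0)$ is $O(N)$, $O(\ln N)$ and $O(1)$ for $k=1$, $k=2$ and $k\ge3$ respectively. Theorem 2 now gives the remaining entries. ∎

## 5. Conclusions

RE sampling has a variance bound that is independent of topology. We have shown that the simple random walk has an analogous bound, in expectation, throughout the class (A1)–(A4) when $2<\beta<3$. Small conductance is therefore not by itself a reason to distrust a RW estimate of average degree. On the ring the order of the methods reverses at exponent three: RW is polynomially better than RN below it, and its expected variance grows polynomially above it.

The assumptions matter. The failures observed in [16] involve loosely attached parts of very different density, and homogeneity excludes systematic differences of that kind. Our proof also uses the local edges, so it does not cover the giant component of a sparse hyperbolic random graph. That case, the Zipf boundary $\beta=2$, and statistics other than the average degree are not settled here.
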